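# Identifiable Temporal-Instantaneous Representation under Arbitrary Injective Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. (2025) proved that a latent linear process with time-delayed and instantaneous relations can be identified from a *linear* mixture, up to a change of latent basis and a signed permutation of the noise. We prove the same conclusion when the mixing is *any injective Borel map*. The mixing need not be continuous, and neither the latent dimension nor the number of lags has to be known. The only new assumption is that the noise, accumulated over some number of steps, is not purely singular. This admits bounded noise, noise whose support has gaps, and spike-and-slab noise, all of which lie outside earlier results for nonlinear mixing. The assumption cannot be dropped, even for mixing of any prescribed finite smoothness. Our method also covers nonlinear time-delayed mechanisms. There it removes every smoothness and positivity condition from the identification theorem of Duffy and Mavroeidis (2026).

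## 1 Introduction

Features extracted from a language model can support an explanation only if the data determine them. Song et al. [1] give such a guarantee for features that influence one another both across tokens and within a token. Their model makes two linearity assumptions: the concepts follow a linear structural equation model (SEM), and the activations are a linear function of the concepts. The second assumption is the linear representation hypothesis, which is disputed [2]. If it fails, their theorem says nothing about the learned concepts.

Results that allow nonlinear mixing do not settle the matter, for three reasons. First, the nonparametric theory of instantaneous relations [3] needs a sufficient-change condition, which a linear SEM with an instantaneous edge cannot satisfy [1, Appendix A.1]. Second, results for additive noise need a regular noise density. Yao et al. [4] assume a generalized Laplace law. Duffy and Mavroeidis [5], whose theorem is the strongest we know, assume a smooth positive density with a nondegenerate local maximum. Neither covers an innovation that is bounded, or that is exactly zero on most tokens, as one expects of a sparse concept. Third, these results differentiate the change of variables between two models, and so require the mixing to be differentiable almost everywhere.

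We show that the linear dynamics alone force this change of variables to be linear. Our contributions are:

1. We extend the main theorem of [1] from injective linear mixing to injective Borel mixing, with the same indeterminacies, for every noise law that is spread out (Theorem 1).
2. We show that the spread-out condition cannot be removed. We also show that the rank condition cannot be moved from the last lag to another lag (Proposition 1).
3. We give a support condition under which the individual concepts and both causal graphs are identified (Corollary 1).
4. We treat nonlinear time-delayed mechanisms with an arbitrary noise density, which strictly extends [5, Theorem 2.2] (Theorem 2).

## 2 Problem Setting

The observations $x_t\in\mathbb R^m$ and latent variables $z_t\in\mathbb R^n$ satisfy

$$
x_t=g(z_t),\qquad z_t=Mz_t+\sum_{\tau=1}^{L}B_\tau z_{t-\tau}+\epsilon_t,\qquad t\in\mathbb Z. \tag{1}
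$$

Here $L\ge1$, and the matrices $B_\tau$ hold the time-delayed relations. The matrix $M$ holds the instantaneous relations. It has zero diagonal and $I-M$ is invertible, as is the case for an acyclic instantaneous graph. The setting of [1] is $g(z)=Az$.

Put $\Gamma=(I-M)^{-1}$ and $N=nL$. The stacked state $y_t=(z_t,\dots,z_{t-L+1})\in\mathbb R^N$ obeys

$$
y_t=Fy_{t-1}+w_t,\qquad w_t=(\Gamma\epsilon_t,0,\dots,0), \tag{2}
$$

where $F$ is the companion matrix with first block row $(\Gamma B_1,\dots,\Gamma B_L)$. We work with the stationary solution $y_t=\sum_{j\ge0}F^jw_{t-j}$. We write $\pi$ for its law, and $\mu_s$ for the law of the $s$-step noise $\sum_{j=0}^{s-1}F^jw_{-j}$.

Hats denote an estimated model of the same form, with its own $\hat n$ and $\hat L$. The two models are *observationally equivalent* if they give $(x_0,\dots,x_{\max(L,\hat L)})$ the same law. We then compare them on the same data by setting $\hat z_t=\hat g^{-1}(x_t)$.

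**Remark on Observational Equivalence.** The theorem of [1] is phrased in terms of autocovariances on this window, but the last step of its proof equates the two processes. Something of this kind is needed. For $M=0$ and orthogonal $U$, replacing $(A,B_\tau)$ by $(AU,U^\top B_\tau U)$ preserves every autocovariance, whatever the standardized noise law. We therefore use equality in law throughout.

## 3 Theoretical Guarantees

Assumptions A1–A4 below correspond to those of [1], with injectivity of $g$ in place of full column rank of $A$. Assumption A5 is new.

**Theorem 1 (Latent Indeterminacy under Arbitrary Mixing).** *Let the true and the estimated model be observationally equivalent, and let both satisfy A1–A3 and A5. Then $\hat n=n$ and $\hat L=L$. Moreover, there are an invertible matrix $S$ and an orthogonal matrix $P$ such that, almost surely,*

$$
z_t=S\hat z_t,\qquad \hat g(\hat z_t)=g(S\hat z_t),\qquad \hat\epsilon_t=P\epsilon_t,
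$$

*and*

$$
I-\hat M=P(I-M)S,\qquad \hat B_\tau=PB_\tau S\quad(1\le\tau\le L).
$$

*If the true model also satisfies A4, then $P$ is a signed permutation matrix.*

- **A1 (Independent noise).** The vectors $\epsilon_t$ are i.i.d. Their components are independent, with mean zero and variance one.
- **A2 (Injectivity and rank).** The map $g$ is Borel and injective, and $B_L$ is invertible.
- **A3 (Stability).** The spectral radius of $F$ is less than one.
- **A4 (Non-Gaussianity).** The vector $\epsilon_t$ has no more than one Gaussian component.
- **A5 (Spread-out noise).** For some $s$, the law $\mu_s$ has a nonzero absolutely continuous part.

**Proof Sketch.** The stacked states of the two models are related by a measurable bijection. This bijection preserves the $L^1$ distance between the absolutely continuous parts of the transition laws from two states. In each model, that distance depends only on the difference of the two states. So the bijection is an isometry between translation-invariant distances, and it extends to a homeomorphism between the supports of the stationary laws. A second-moment identity shows that it is affine on each connected component of the interior.

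There may be infinitely many components, and we use the dynamics to join them. Two starting states induce two maps from the support of $\mu_s$ to that of $\hat\mu_s$. For large $s$, both send one particular component onto the same component, and on it they differ by a translation. No nonzero finite measure is invariant under a nonzero translation, so the translation vanishes. This gives one affine formula on the whole support. The relations between the parameters then follow as in the linear case. Appendix A.2 contains the full proof.

**Discussion.** For linear $g$ and $\hat g$, the relation $\hat g=g\circ S$ reads $\hat A=AS$, as in [1]. So under A5, allowing all injective Borel mixings does not enlarge the indeterminacy at all. Independence among the components of $\epsilon_t$ is used only for the last sentence of the theorem.

A5 holds with $s=L$ as soon as each component of $\epsilon_t$ has a nonzero absolutely continuous part. Indeed, the $L$-step noise is an invertible block-triangular image of $(\epsilon_0,\dots,\epsilon_{-L+1})$. This covers the Laplace noise used in [1], every other density, and every mixture of a density with atoms.

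One such component $\epsilon_{t,i}$ is enough if $b,Fb,\dots,F^{N-1}b$ span $\mathbb R^N$, where $b=(\Gamma e_i,0,\dots,0)$. In that case $\mu_N$ has a nonsingular convolution factor, and the other $n-1$ components may be discrete.

Linear mixing needs no condition like A5. Nonlinear mixing does, as the next result shows.

**Proposition 1 (Necessity of the Assumptions).**

*(a) For every integer $r\ge1$, there are observationally equivalent models that satisfy A1–A4, whose mixings are $C^r$ diffeomorphisms of $\mathbb R^2$, and whose parameters are not related as in Theorem 1.*

*(b) There are observationally equivalent models with $L=2$ that satisfy A1–A5, except that $B_1$ is invertible instead of $B_2$, and in which $\hat z_t$ is not an affine function of $z_t$.*

The constructions are in Appendix A.3.

We turn to the remaining matrix $S$. Let $C_j$ be the set of nonzero rows in column $j$ of the matrix $\mathcal W$ obtained by stacking $I-M,B_1,\dots,B_L$ vertically. Let $a_j$ be the number of rows in $C_j$ that belong to no other $C_i$.

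**Corollary 1 (Component-wise Identifiability).** *Assume the hypotheses of Theorem 1, including A4. Suppose that $M$ is acyclic, that A6 holds, and that the estimated model has no more edges than the true one, counting instantaneous and time-delayed edges together. Then*

$$\hat z_t=Pz_t,\qquad \hat M=PMP^\top,\qquad \hat B_\tau=PB_\tau P^\top .$$

- **A6 (Private effects).** $a_j>|C_i\cap C_j|$ for all $i\ne j$.

*Proof.* The matrix $P$ only permutes rows and changes their signs. So the edge condition says that $\mathcal WS$ has no more nonzero entries than $\mathcal W$.

Since $\det S\neq0$, there is a permutation $\sigma$ with $S_{\sigma(l),l}\ne0$ for all $l$. Fix $l$, and put $i=\sigma(l)$ and $J=\{j\ne i:S_{jl}\ne0\}$. Column $l$ of $\mathcal WS$ is nonzero on $C_i\setminus\bigcup_{j\in J}C_j$ and on the private rows of each $j\in J$. It therefore has at least

$$|C_i|+\sum_{j\in J}\bigl(a_j-|C_i\cap C_j|\bigr)$$

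nonzero entries. Summing over $l$ and using A6 shows that every $J$ is empty. So $S$ is a scaled permutation.

Now write $I-\hat M=[P(I-M)P^\top](PS)$. The first factor has unit diagonal and an acyclic off-diagonal pattern. Hence no nontrivial permutation of its columns has a diagonal free of zeros, as observed in [6]. Since $I-\hat M$ has unit diagonal, $PS=I$. ∎

The time-delayed edges must be included in the count. The choice $P=I$, $S=\Gamma$ always gives an equivalent model with $\hat M=0$, so sparsity of $M$ alone cannot select the true basis.

Our second theorem allows the past to enter nonlinearly, and it does not need stationarity. Let $W$ be an observed history, such as $(x_{t-1},\dots,x_{t-L})$, and consider

$$
x_t=g(z_t),\qquad z_t=Mz_t+f(W)+\epsilon_t . \tag{3}
$$

**Theorem 2 (Nonlinear Time-Delayed Relations).** *Consider two models of the form (3) with the same latent dimension $n$ and the same joint law of $(W,x_t)$. In each, let the mixing be Borel and injective, let the mechanism be measurable, and let the noise be independent of $W$ and have a Lebesgue density. If the true model satisfies A7, then $z_t=S\hat z_t+b$ almost surely, for an invertible matrix $S$ and a vector $b$.*

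*If both noises have mean zero and identity covariance, then there is an orthogonal $P$ such that, almost surely,*

$$
\hat\epsilon_t=P\epsilon_t,\qquad I-\hat M=P(I-M)S,\qquad \hat f(W)=Pf(W)-P(I-M)b .
$$

*If, in addition, both noises have independent components and A4 holds, then $P$ is a signed permutation.*

- **A7 (Full range).** The law of $f(W)$ has support $\mathbb R^n$.

The proof is in Appendix A.4.

**Discussion.** Duffy and Mavroeidis [5, Theorem 2.2] study the model $f_0(x_t)=f_1(W)+\epsilon_t$. They identify $(f_0,f_1)$ up to an orthogonal matrix under the following conditions:

- in both models, $f_0$ and $f_1$ are locally Lipschitz, $f_0$ is a bijection with almost everywhere nonsingular Jacobian, and the noise density is $C^1$ and positive;
- the true $f_0^{-1}$ is locally Lipschitz;
- the true $f_1$ is surjective, with a Jacobian of full rank almost everywhere;
- the true density has a local maximum with negative definite Hessian.

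Their history has a positive density, so continuity and surjectivity of $f_1$ give A7. Theorem 2 with $M=0$ and $g=f_0^{-1}$ then yields their conclusion. They expected that the conditions on the density could be relaxed [5, Remark 2.2(ii)]. Theorem 2 shows that any density will do, and that the Lipschitz and Jacobian conditions can be dropped as well.

For the linear process (1) with noise of full support, A7 says that $(B_1,\dots,B_L)$ has rank $n$. So Theorem 2 also extends [4, Theorem 2], which assumes $M=0$, generalized Laplace noise, and one invertible $B_\tau$.

Theorem 1 does not follow from Theorem 2 or from [5]. Bounded noise in a stable linear system violates A7, and spike-and-slab noise has no density. Proposition 1(b) shows that in this regime, rank $n$ of $(B_1,\dots,B_L)$ is no longer enough.

## 4 Related Work

**Temporal Causal Representation Learning.** The theorem of [1] builds on the linear non-Gaussian state-space analysis of Zhang and Hyvärinen [7]. With nonlinear mixing, instantaneous relations have been treated through sufficient changes and sparsity [3], and through nonstationarity [8]. Affine identifiability is known for Gaussian transitions and smooth decoders; see, for example, [9]. Ahuja et al. [10] describe the indeterminacy of a latent dynamical model through the maps that commute with its mechanism. Theorem 1 shows that for (1) all such ambiguities are linear. Selecting a latent basis by minimizing the number of edges, as in Corollary 1, is a familiar device [11].

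**Nonlinear Structural Equations.** The closest result to ours is [5], which draws on the work of Matzkin [12] and of Berry and Haile [13] on simultaneous equations. Those arguments work with derivatives of the conditional density. Ours use distances between conditional laws and the geometry of their supports.

**Rigidity of Isometries.** Mankiewicz [14] proved that isometries between connected open subsets of normed spaces are affine. Kivioja and Le Donne [15] proved that global isometries between connected nilpotent metric Lie groups are affine. Our auxiliary Lemma 2 is a local statement of this type for $\mathbb R^d$, and we prove it directly. Its volume step is Christensen's argument for uniformly distributed measures [16]. Its second-moment step is a discrete form of Bochner's argument for harmonic functions whose gradient has constant length. The term "spread out" comes from Markov chain theory [17].

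## 5 Conclusion

The identifiability of a temporal-instantaneous linear SEM does not rest on the linear representation hypothesis. If the noise is spread out, any two injective descriptions of the same data by such a model differ by a linear change of basis. For purely singular noise this can fail, even between mixings with any given finite number of continuous derivatives. It would be useful to know which singular laws still give rigidity, and to obtain a version of Theorem 1 that tolerates approximate fit.

## References

[1] X. Song, J. Sun, Z. Li, Y. Zheng, K. Zhang. LLM interpretability with identifiable temporal-instantaneous representation. NeurIPS, 2025. arXiv:2509.23323.

[2] J. Engels, E. J. Michaud, I. Liao, W. Gurnee, M. Tegmark. Not all language model features are linear. arXiv:2405.14860, 2024.

[3] Z. Li et al. On the identification of temporal causal representation with instantaneous dependence. ICLR, 2025.

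[4] W. Yao, Y. Sun, A. Ho, C. Sun, K. Zhang. Learning temporally causal latent processes from general temporal data. ICLR, 2022.

[5] J. A. Duffy, S. Mavroeidis. Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718, version of December 2026.

[6] S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.

[7] K. Zhang, A. Hyvärinen. A general linear non-Gaussian state-space model: identifiability, identification, and applications. ACML, 2011.

[8] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.

[9] H. M. Tolle, C. Balsells-Rodas, Y. Wang, P. A. M. Mediano, A. Nejatbakhsh. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.

[10] K. Ahuja, J. Hartford, Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. ICLR, 2022.

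[11] J. Adams, N. R. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. NeurIPS, 2021.

[12] R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica* 76, 2008.

[13] S. T. Berry, P. A. Haile. Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86, 2018.

[14] P. Mankiewicz. On extension of isometries in normed linear spaces. *Bull. Acad. Polon. Sci.* 20, 1972.

[15] V. Kivioja, E. Le Donne. Isometries of nilpotent metric groups. *J. Éc. polytech. Math.* 4, 2017.

[16] J. P. R. Christensen. On some measures analogous to Haar measure. *Math. Scand.* 26, 1970.

[17] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[18] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

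[19] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

## A Technical Appendices

We use three classical facts.

- **Borel maps** [18, §15]. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Any two uncountable standard Borel spaces are Borel isomorphic.
- **Invariance of domain** (Brouwer). A continuous injection from a nonempty open subset of $\mathbb R^d$ into $\mathbb R^{d'}$ exists only if $d\le d'$. It is an open map if $d=d'$.
- **Darmois–Skitovich** [19, Theorem 3.1.1]. Let $\xi_1,\dots,\xi_n$ be independent. If $\sum\alpha_j\xi_j$ and $\sum\beta_j\xi_j$ are independent, then $\xi_j$ is Gaussian whenever $\alpha_j\beta_j\ne0$.

We write $k_*\nu$ for the image of a measure $\nu$ under a map $k$, and $\mathbb B(a,r)$ for an open Euclidean ball.

### A.1 Two Lemmas on Translation-Invariant Distances

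Call $D:\mathbb R^d\to[0,\infty)$ a *gauge* if it is continuous and even, $D(0)=0$, and $\inf_{|u|\ge r}D(u)>0$ for every $r>0$. Given gauges $D$ and $\hat D$, call a map $k$ an *isometry* if

$$
\hat D\bigl(k(a)-k(a')\bigr)=D(a-a')
$$

for all $a,a'$ in its domain.

**Lemma 1.** *(a) Let $p\ge0$ be integrable with $\int p>0$. Then $D_p(u)=\|p-p(\cdot-u)\|_1$ is a gauge, and so is its composition with an invertible linear map.*

*(b) An isometry $k$ defined on a set $G$ extends to an isometry from $\overline G$ onto $\overline{k(G)}$. The extension is a bijection, and both it and its inverse are uniformly continuous.*

*Proof.* (a) The function $D_p$ is even, and it is continuous because translation is continuous in $L^1$. It is positive for $u\ne0$, since a nonzero integrable function has no period. It tends to $2\int p$ as $|u|\to\infty$. These facts give the gauge property, which an invertible linear map preserves.

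(b) For any gauge, $D(u_j)\to0$ if and only if $u_j\to0$. So $k$ is injective, and $k$ and $k^{-1}$ are uniformly continuous. Their continuous extensions to the closures are inverse to each other. The isometry identity passes to the limit. ∎

**Lemma 2.** *Let $O,\hat O\subset\mathbb R^d$ be open, and let $k:O\to\hat O$ be a bijective isometry. Then $k$ is affine on each connected component of $O$.*

*Proof.* By Lemma 1, $k$ is a homeomorphism. The sets $U_\delta=\{D<\delta\}$ and $\hat U_\delta=\{\hat D<\delta\}$ are symmetric open neighborhoods of $0$, and their diameters tend to zero with $\delta$. Let $v_\delta$ and $\hat v_\delta$ be their volumes. Given a compact subset of $O$, for all small $\delta$ and all $a$ in that subset we have $a+U_\delta\subset O$ and $k(a)+\hat U_\delta\subset\hat O$. Since $k$ is a bijective isometry, it follows that

$$
k(a+U_\delta)=k(a)+\hat U_\delta . \tag{4}
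$$

*Volume.* Let $\lambda$ be the image under $k$ of Lebesgue measure on $O$. It is a Radon measure on $\hat O$ with full support. Take $\varphi\in C_c(\hat O)$. For small $\delta$, (4) gives $\lambda(b+\hat U_\delta)=v_\delta$ for every $b\in\operatorname{supp}\varphi$. By Fubini's theorem and the symmetry of $\hat U_\delta$,

$$
v_\delta\int\varphi(b)\,db=\hat v_\delta\int\varphi_\delta\,d\lambda ,
$$

where $\varphi_\delta(b')$ is the average of $\varphi$ over $b'+\hat U_\delta$. As $\delta\to0$, we have $\varphi_\delta\to\varphi$ uniformly, with supports in a fixed compact subset of $\hat O$.

Taking one nonzero $\varphi\ge0$ shows that $v_\delta/\hat v_\delta$ tends to some $c\in(0,\infty)$. Taking arbitrary $\varphi$ then shows that $\lambda$ is $c$ times Lebesgue measure.

Consequently, if (4) holds at $a$ and $u$ is uniform on $U_\delta$, then $k(a+u)-k(a)$ is uniform on $\hat U_\delta$. In particular,

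$$
\mathbb E\,k(a+u)=k(a),\qquad \mathbb E\,|k(a+u)-k(a)|^2=\sigma_\delta^2, \tag{5}
$$

where $\sigma_\delta^2$ does not depend on $a$.

*Second moments.* Fix $a\in O$. Take $\delta$ so small that (5) holds at every point of $a+U_\delta$. Let $u$ and $v$ be independent and uniform on $U_\delta$, and put

$$
X=k(a+u+v)-k(a+v),\qquad X'=k(a+u)-k(a).
$$

The first identity in (5), used at $a+u$ and at $a$, gives $\mathbb E[X\mid u]=X'$. The second, used at $a+v$ and at $a$, gives $\mathbb E|X|^2=\mathbb E|X'|^2$. Hence

$$\mathbb E|X-X'|^2=\mathbb E|X|^2-\mathbb E|X'|^2=0 .$$

By continuity, $X=X'$ for all $u,v\in U_\delta$. So the continuous map $u\mapsto k(a+u)-k(a)$ is additive near $0$, and hence linear near $0$. A locally affine map is affine on each component of its domain. ∎

### A.2 Proof for Theorem 1

Both mixings are injective, so both observed processes are stationary Markov chains of order at most $\max(L,\hat L)$. Observational equivalence therefore makes the laws of the whole processes equal. Set $\hat z_t=\hat g^{-1}(x_t)$, and define $\hat\epsilon_t$ from the estimated SEM. These variables have the law prescribed by the estimated model. There are Borel maps $h$ and $\hat h$ such that

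$$
\hat z_t=h(z_t),\qquad z_t=\hat h(\hat z_t)\qquad\text{almost surely.}
$$

**Step 1: The Stationary Law and Its Support.** This step applies to each model separately. The matrix $F$ is invertible because $B_L$ is. We have

$$
\mu_{s+s'}=\mu_s*(F^s)_*\mu_{s'},\qquad \pi=\mu_s*(F^s)_*\pi . \tag{6}
$$

A convolution with an absolutely continuous factor is absolutely continuous. So the property in A5 persists as $s$ grows, and we may fix one $s_0$ that works for both models. Let $\alpha>0$ be the absolutely continuous mass of $\mu_{s_0}$. Iterating (6) bounds the singular mass of $\pi$ by $(1-\alpha)^j$ for every $j$. Hence $\pi$ has a density.

Let $T_s=\operatorname{supp}\mu_s$ and $Y=\operatorname{supp}\pi$, and let $O$ be the interior of $Y$. By (6), $\mu_{2s_0}$ dominates the convolution of two nonzero, bounded, nonnegative integrable functions. This convolution is continuous and nonzero, so $T_{2s_0}$ contains a ball of some radius $\rho>0$. By (6) again, there are points $v_s$ with

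$$
\mathbb B(v_s,\rho)\subset T_s\qquad\text{for all }s\ge2s_0 . \tag{7}
$$

Also $T_s+F^sY\subset Y$. So $O$ is nonempty. Since $F^s$ is an open map,

$$
T_s+F^sO\subset O . \tag{8}
$$

Let $\mu_{s,y}$ be the translate of $\mu_s$ by $F^sy$, which is the $s$-step transition law from $y$. For $y\in O$, these laws are carried by $O$ and converge weakly to $\pi$ as $s\to\infty$. Hence $O$ is dense in $Y$.

**Step 2: Matching the Number of Lags.** Suppose that $\hat L<L$. Then $(z_t)$ is Markov of order $\hat L$. So its conditional mean given the past, $\sum_\tau\Gamma B_\tau z_{t-\tau}$, is a function of $z_{t-1},\dots,z_{t-\hat L}$. Since $\Gamma B_L$ is invertible, $z_{t-L}$ is almost surely a Borel function of $z_{t-1},\dots,z_{t-L+1}$. But the graph of a Borel function is Lebesgue null, whereas $y_{t-1}$ has a density. This is a contradiction. By symmetry, $\hat L=L$.

Applying $h$ and $\hat h$ to each block gives Borel maps $H$ and $\hat H$ with $\hat y_t=H(y_t)$ and $y_t=\hat H(\hat y_t)$ almost surely.

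**Step 3: The Change of Variables Is Locally Affine.** Let $G_0$ be the set of $y\in Y$ such that:

- $H(y)\in\hat Y$ and $\hat H(H(y))=y$;
- the density of $\pi$ is positive at $y$, and the density of $\hat\pi$ is positive at $H(y)$.

Then $\pi(G_0)=1$, and $H$ is a Borel isomorphism from $G_0$ onto its image that carries $\pi$ to $\hat\pi$. On these two sets, the stationary laws have the same null sets as Lebesgue measure. So $H|_{G_0}$ and its inverse preserve Lebesgue null sets.

The variables $y_0$ and $\hat y_0$ generate the same $\sigma$-field up to null sets. By this and stationarity, there is a set $G\subset G_0$ with $\pi(G)=1$ such that, for all $y\in G$ and all $s$,

$$
\mu_{s,y}(G_0)=1,\qquad H_*\mu_{s,y}=\hat\mu_{s,H(y)} . \tag{9}
$$

For $y\in G$, the map $H$ therefore carries the absolutely continuous part of $\mu_{s_0,y}$ to that of $\hat\mu_{s_0,H(y)}$. Being a Borel isomorphism, it also preserves the total variation norm of signed measures on $G_0$. Let $p$ and $\hat p$ be the densities of the absolutely continuous parts of $\mu_{s_0}$ and $\hat\mu_{s_0}$. We obtain

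$$
D_{\hat p}\bigl(\hat F^{s_0}(H(y)-H(y'))\bigr)=D_p\bigl(F^{s_0}(y-y')\bigr),\qquad y,y'\in G .
$$

The sets $G$ and $H(G)$ have full measure, so they are dense in $Y$ and $\hat Y$. By Lemma 1, $H|_G$ extends to a bijective isometry $k:Y\to\hat Y$ with a uniformly continuous inverse. Both supports have nonempty interior. Invariance of domain therefore gives $\hat N=N$, so that $\hat n=n$, and it gives $k(O)=\hat O$. By Lemma 2, $k$ is affine on each connected component of $O$.

Since $k=H$ holds $\pi$-almost everywhere, (9) gives

$$
k_*\mu_{s,y}=\hat\mu_{s,k(y)} \tag{10}
$$

for $\pi$-almost every $y$. Both sides are weakly continuous in $y\in Y$, so (10) holds for every $y\in Y$.

**Step 4: The Change of Variables Is Globally Affine.** For $y\in Y$ and $w\in T_s$, define

$$
\psi_{s,y}(w)=k(F^sy+w)-\hat F^sk(y).
$$

By (10), $\psi_{s,y}$ carries $\mu_s$ to $\hat\mu_s$. A homeomorphism between closed sets maps the support of a measure onto the support of its image. So $\psi_{s,y}$ is a homeomorphism from $T_s$ onto $\hat T_s$.

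By uniform continuity of $k^{-1}$, choose $\hat\rho>0$ such that

$$
a,a'\in Y,\quad|a-a'|\ge\rho/4\quad\Longrightarrow\quad|k(a)-k(a')|\ge\hat\rho . \tag{11}
$$

Take $R$ large enough that $O_R=O\cap\mathbb B(0,R)$ is nonempty. The map $k$ is bounded on $O_R$, because it is continuous on the closed set $Y$. By A3, we can fix $s\ge2s_0$ such that

$$
|F^sy|<\rho/2,\qquad|\hat F^sk(y)|<\hat\rho\qquad\text{for all }y\in O_R . \tag{12}
$$

Let $Q$ be the connected component of $T_s$ that contains the ball in (7). It is closed, and $\mu_s(Q)>0$. For $y\in O_R$, the set $F^sy+Q$ is connected. It lies in $O$ by (8), and it contains $\mathbb B(v_s,\rho/2)$ by (12). So all of these sets lie in a single component of $O$. Write $k(a)=Ka+c$ on that component. Then

$$
\psi_{s,y}(w)=Kw+c+KF^sy-\hat F^sk(y),\qquad w\in Q,\ y\in O_R . \tag{13}
$$

By (11), $|Ku|\ge\hat\rho$ whenever $|u|=\rho/4$. Thus $K$ is invertible, and

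$$k\bigl(\mathbb B(v_s,\rho/2)\bigr)\supset\mathbb B\bigl(k(v_s),\hat\rho\bigr).$$

It follows that $\psi_{s,y}(Q)$ contains $\mathbb B(k(v_s)-\hat F^sk(y),\hat\rho)$. By (12), this ball contains $k(v_s)$.

Now $\psi_{s,y}(Q)$ is a connected component of $\hat T_s$, and it contains the point $k(v_s)$, which does not depend on $y$. So it is the same component $\hat Q$ for every $y\in O_R$. Hence all the maps $\psi_{s,y}$ with $y\in O_R$ carry $\mu_s|_Q$ to the same nonzero finite measure $\hat\mu_s|_{\hat Q}$.

By (13), the maps for $y$ and $y'$ differ on $Q$ by the constant vector

$$
KF^s(y-y')-\hat F^s\bigl(k(y)-k(y')\bigr).
$$

So $\hat\mu_s|_{\hat Q}$ is invariant under translation by this vector, which must therefore be zero. We conclude that

$$
k(y)-k(y')=\hat F^{-s}KF^s(y-y'),\qquad y,y'\in O_R .
$$

Thus $k$ agrees on $O_R$ with an invertible affine map. The sets $O_R$ are open and increasing, so this map does not depend on $R$. Since $O$ is dense in $Y$, it agrees with $k$ on all of $Y$.

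**Step 5: Recovering the Parameters.** Both states have mean zero, so Step 4 shows that $y_t$ is almost surely a linear function of $\hat y_t$. Its first block reads

$$
\hat h(\hat z_t)=z_t=S\hat z_t+\sum_{\tau=1}^{L-1}S_\tau\hat z_{t-\tau}.
$$

Given $\hat z_t$, the other blocks of $\hat y_t$ have a conditional density. No nonzero linear function of them can be conditionally constant, so every $S_\tau$ vanishes. The matrix $S$ is invertible because $z_t$ has a density. Thus $z_t=S\hat z_t$, and $\hat g(\hat z_t)=x_t=g(S\hat z_t)$.

Subtracting conditional means given the common past gives $\Gamma\epsilon_t=S\hat\Gamma\hat\epsilon_t$. Hence

$$\hat\epsilon_t=P\epsilon_t,\qquad P=(I-\hat M)S^{-1}(I-M)^{-1}.$$

This definition of $P$ is the stated relation between $M$ and $\hat M$. The identity covariances give $PP^\top=I$. Substituting both SEMs into $\hat\epsilon_t=P\epsilon_t$ leaves

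$$\sum_\tau(\hat B_\tau-PB_\tau S)\hat z_{t-\tau}=0 .$$

Since $\hat y_{t-1}$ has a density, each coefficient vanishes.

Finally, the components of $P\epsilon_t$ are independent. By the Darmois–Skitovich theorem, column $j$ of $P$ has only one nonzero entry whenever $\epsilon_{t,j}$ is non-Gaussian. Under A4, this applies to at least $n-1$ columns. Orthogonality then makes $P$ a signed permutation. ∎

### A.3 Proof for Proposition 1

**(a)** Let $n=2$, $L=1$, $M=0$ and $g=\mathrm{id}$. Let $B_1=\operatorname{diag}(\lambda,\kappa)$ with $\lambda=1/4$ and $\kappa=4^{-r-1}$. Let the noise components be independent fair signs.

Then $z_{t,1}=\sum_{j\ge0}\lambda^j\epsilon_{t-j,1}$. Two sign sequences that first differ at index $i$ have sums at distance at least $\frac43\lambda^i$. So the two compact sets of sums whose $j$-th sign is $+1$ and $-1$ are at least $\lambda^j$ apart. Mollifying at this scale gives a smooth function $\varphi_j$ that equals the $j$-th sign on these sets and satisfies $\|\varphi_j\|_{C^r}\le C_r\lambda^{-jr}$.

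The series $\varphi=\sum_j\kappa^j\varphi_j$ converges in $C^r$, and $\varphi(z_{t,1})=\sum_j\kappa^j\epsilon_{t-j,1}$. The map $h(z)=(z_1,z_2+\varphi(z_1))$ is a $C^r$ diffeomorphism. The process $\hat z_t=h(z_t)$ satisfies

$$
\hat z_{t,1}=\lambda\hat z_{t-1,1}+\epsilon_{t,1},\qquad
\hat z_{t,2}=\kappa\hat z_{t-1,2}+\epsilon_{t,1}+\epsilon_{t,2}.
$$

This is model (1) with $\hat g=h^{-1}$, $\hat\epsilon_t=\epsilon_t$, and

$$
\hat M=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\hat B_1=\begin{pmatrix}\lambda&0\\-\lambda&\kappa\end{pmatrix}.
$$

Both models satisfy A1–A4. The relations in Theorem 1 would give $\hat B_1(I-\hat M)^{-1}=PB_1P^\top$, which is symmetric. But

$$
\hat B_1(I-\hat M)^{-1}=\begin{pmatrix}\lambda&0\\\kappa-\lambda&\kappa\end{pmatrix}
$$

is not symmetric.

**(b)** Let $M=0$, $g=\mathrm{id}$ and $a=1/10$, and let

$$
B_1=-\begin{pmatrix}0&a\\a&0\end{pmatrix},\qquad B_2=-\begin{pmatrix}0&0\\0&a^2\end{pmatrix}.
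$$

Since $\det(I-\zeta B_1-\zeta^2B_2)=1$ for all $\zeta$, the model is stable. Its solution is

$$
z_t=(\Psi\epsilon)_t:=\bigl(\epsilon_{t,1}-a\epsilon_{t-1,2}+a^2\epsilon_{t-2,1},\ \ \epsilon_{t,2}-a\epsilon_{t-1,1}\bigr).
$$

Take $\epsilon=\alpha\xi+\beta u$. Here all coordinates are independent, those of $\xi$ are fair signs, and those of $u$ are uniform on $[-1,1]$. Require $\alpha^2+\beta^2/3=1$ and $0<\beta<\alpha/1000$.

Distinct values of $(\Psi\xi)_t$ differ by at least $0.02$ in some coordinate. Each coordinate of $(\beta/\alpha)(\Psi u)_t$ is smaller than $0.002$ in absolute value. So $z_t$ determines $(\Psi\xi)_t$ and $(\Psi u)_t$ separately.

Build $\hat z_t$ from the same $\xi$ and $u$, using a different admissible pair $(\hat\alpha,\hat\beta)$. Then $\hat z_t=h(z_t)$ for a Borel bijection $h$ between the two compact supports. Extend $h$ to a Borel bijection of $\mathbb R^2$, and set $\hat g=h^{-1}$. The two models are observationally equivalent, and both noises have densities.

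On each piece of the support, $h$ has linear part $(\hat\beta/\beta)I$. However,

$$
h(z_t)-(\hat\beta/\beta)z_t=(\hat\alpha-\alpha\hat\beta/\beta)(\Psi\xi)_t
$$

is not constant. So $h$ is not almost surely affine. ∎

### A.4 Proof for Theorem 2

Write $z_t=\theta+u$, where $\theta=\Gamma f(W)$ and $u=\Gamma\epsilon_t$. Let $p$ be the density of $u$, and let $\nu_a$ be the law with density $p(\cdot-a)$. Use the same notation with hats for the estimated model. As before, there are Borel maps with $\hat z_t=h(z_t)$ and $z_t=\hat h(\hat z_t)$ almost surely.

**Step 1: The Two Drifts Are Affinely Related.** Let $\Lambda$ be the set of pairs $(a,\hat a)$ such that

$$
h_*\nu_a=\hat\nu_{\hat a},\qquad \hat h\circ h=\mathrm{id}\quad\nu_a\text{-almost everywhere}. \tag{14}
$$

For such a pair, we also have $\hat h_*\hat\nu_{\hat a}=\nu_a$, and $h\circ\hat h=\mathrm{id}$ holds $\hat\nu_{\hat a}$-almost everywhere.

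Conditioning on $W$ shows that $(\theta,\hat\theta)\in\Lambda$ almost surely. The set $\Lambda$ is closed, because $\nu_a$ and $\hat\nu_{\hat a}$ depend continuously on their indices in total variation. Taking images of measures does not increase total variation. Applying this to both $h$ and $\hat h$ gives

$$D_p(a-a')=D_{\hat p}(\hat a-\hat a')$$

for any two pairs in $\Lambda$.

So $\Lambda$ is the graph of an isometry $k$. Its domain is dense by A7. By Lemma 1(b) and the closedness of $\Lambda$, the domain is all of $\mathbb R^n$. The image is open by invariance of domain. Lemma 2 now gives $k(a)=Ka+c$ with $K$ invertible.

**Step 2: The Change of Variables Commutes with Translations.** Fix $v\in\mathbb R^n$, and define

$$
\Phi(z)=\hat h\bigl(h(z+v)-Kv\bigr).
$$

By Step 1, $\Phi_*\nu_a=\nu_a$ for every $a$. Let $q$ be the convolution of $p$ with the standard Gaussian density. It is positive and continuous. The law $\eta_a$ with density $q(\cdot-a)$ is a mixture of the laws $\nu_{a'}$, so $\Phi$ preserves every $\eta_a$.

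We now use the standard likelihood-ratio argument for sufficiency. Put $\ell_a=q(\cdot-a)/q$, and let $E=\{\ell_a>\gamma\}$ for a real number $\gamma$. The set $E$ maximizes $\int_{E'}(\ell_a-\gamma)\,d\eta_0$ over Borel sets $E'$, and every maximizer contains $E$ up to a null set. The set $\Phi^{-1}E$ has the same $\eta_0$-measure and the same $\eta_a$-measure as $E$. It is therefore a maximizer, and it equals $E$ up to a null set. Letting $\gamma$ range over the rationals gives $\ell_a\circ\Phi=\ell_a$ almost everywhere.

Hence, for almost every $z$,

$$
\frac{q(\Phi(z)-a)}{q(\Phi(z))}=\frac{q(z-a)}{q(z)}
$$

for all rational $a$, and by continuity for all $a$. Integrating over $a$ gives $q(\Phi(z))=q(z)$. So $q$ is invariant under translation by $\Phi(z)-z$, which forces $\Phi(z)=z$.

When $z$ has law $\eta_0$, the law of $h(z+v)-Kv$ is a mixture of the laws $\hat\nu_{k(a)}$. Under each of these, $h\circ\hat h=\mathrm{id}$ almost everywhere. Applying $h$ to $\Phi(z)=z$ therefore gives

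$$h(z+v)-Kv=h(z)\qquad\text{for almost every }z .$$

This holds for every $v$. By Fubini's theorem, $h(z)-Kz$ is almost everywhere constant. Since $z_t$ has a density, $z_t=S\hat z_t+b$ almost surely, with $S=K^{-1}$.

**Step 3: Recovering the Parameters.** By Steps 1 and 2, $\hat u-Ku$ is constant. It vanishes when both noises are centered. Then $\hat\epsilon_t=P\epsilon_t$ with $P=(I-\hat M)S^{-1}\Gamma$. The statements about $P$ follow as in Step 5 of Appendix A.2. Finally,

$$
\hat f(W)=(I-\hat M)\hat z_t-\hat\epsilon_t=P(I-M)(z_t-b)-P\epsilon_t=Pf(W)-P(I-M)b .
$$

This completes the proof. ∎

### A.5 Limitations

Our results concern population laws. We give no estimator, finite-sample bound, or experiment. The mixing must be injective and noiseless, so linear superposition with more latent variables than observed coordinates is not covered. In Theorem 1, the assumptions are imposed on both models. Proposition 1 shows that A5 cannot be deleted, but it does not show that every law violating A5 is unidentifiable.
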